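# Non-adaptive group testing with a known pattern of positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing identifies the positive items of a population through tests, each of which reports whether a chosen subset contains a positive. If $n$ items are linearly ordered and exactly $d$ consecutive ones are positive, $O(d+\log n)$ non-adaptive tests are known to suffice. We ask whether the positives have to be consecutive, or whether it is enough to know their arrangement. In our model, the tests are noiseless and the positive set is an unknown translate of an arbitrary known set of $d$ integers, called the pattern.

We show that every pattern can be located with $(1+o(1))\tau$ tests as $n\to\infty$, where $\tau\le d/2+\log_2 n$ solves an explicit entropy equation. For $n\ge 2d$, consecutive positives require $(1-o(1))\tau$ tests, so they are asymptotically the hardest pattern. In particular, $(1+o(1))\log_2 n$ tests locate any pattern of at most $\log_2 n$ positives. The previous general bound was $O(d\log n)$.

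This design is not explicit. We also give a deterministic design with $d/2+O(d^{2/3}\log d+\log n)$ tests that is constructed and decoded in time polynomial in $d$ and $\log n$. Finally, when $\log n=o(d)$, only unions of boundedly many arithmetic progressions with a common difference can require $\Omega(d)$ tests.

## I. Introduction

### A. Group testing

Group testing, which goes back to Dorfman [1], looks for a few positive items among $n$ items by testing pools. A pool tests positive exactly when it contains a positive item. A design is *non-adaptive* if all pools are chosen before any outcome is seen. It is then described by a binary measurement matrix with one row per test and one column per item. We call a design *strongly explicit* if each column can be computed in time polynomial in the number of tests and $\log n$.

Throughout, the tests are noiseless and every admissible positive set must be recovered exactly. Logarithms are to base 2.

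### B. From consecutive positives to known patterns

Colbourn [2] showed that $\lceil\log\lceil n/(d-1)\rceil\rceil+2d+1$ tests identify up to $d\ge2$ consecutive positives. Bui, Cheraghchi, Nguyen and Nguyen [3] introduced the setting with *exactly* $d$ consecutive positives and solved it with $\lceil\log\lceil n/d\rceil\rceil+d+3$ tests.

For that setting with $n\ge2d$, Li et al. [4] proved the lower bound $\max\{\log(n-d+1),d/2\}$. For semiquantitative tests with suitable thresholds, they also gave designs whose size is roughly the sum of the two corresponding terms. The Gray codes with long bit runs of Goddyn and Gvozdjak [5] imply that $t=\lceil\log n\rceil$ tests suffice when $d\le t-3\log t$.

The setting of [3] makes two assumptions at once: the positive set is known up to translation, and it is an interval. The designs above depend on the second assumption. For example, [2] and [3] cut the items into blocks so that at most two blocks contain positives. We keep only the first assumption and ask:

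> *Is the cost still additive in $d$ and $\log n$ when the positives form a translate of an arbitrary known pattern? Which pattern is the hardest to locate?*

The pattern could be a motif with gaps or, after numbering the cells of an array, a shape in several dimensions. We are not aware of earlier work on this question.

The closest results concern arbitrary families $\mathcal E$ of candidate $d$-sets. Gonen, Langberg and Sprintson [6] showed that $O((d/k)\log|\mathcal E|)$ tests suffice if each candidate has at least $k$ elements outside any other; see also De Bonis [7] and Vorobyev [8]. They also showed that some families need $\Omega(d\log|\mathcal E|/\log d)$ tests, so no additive bound holds for all families. For the translates of a pattern, $k$ is the least number of arithmetic progressions with a common difference that partition the pattern. The resulting bound is $O(d\log n)$ when $k$ is bounded.

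### C. Contributions

Let $H$ be the binary entropy function. For real $t\ge d/2$, put

$$\Phi(t)=t\,H\!\left(\max\left\{\frac12,\frac{d}{2t}\right\}\right),$$

and define $\tau=\tau(n,d)$ by $\Phi(\tau)=\log n$. Thus $\tau=\log n$ when $d\le\log n$. Otherwise $\tau$ is the solution of $\tau H(d/2\tau)=\log n$ between $d/2$ and $d$.

Our main result is that every pattern can be located with $\tau+O(\tau^{5/6}\log\tau)$ tests (Theorem 2), while the interval needs $\tau-O(\log\tau)$ tests if $n\ge2d$ (Theorem 1). This determines the cost of the hardest pattern up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $d\le n/2$.

The result also improves the bounds for consecutive positives. For $d\sim2\log n$, the bounds of [4] and [3] are about $\log n$ and $3\log n$, and the true value is about $1.294\log n$.

Theorem 2 is an existence result. Theorem 3 gives a deterministic, strongly explicit design with an efficient decoder. It keeps the optimal coefficient $1/2$ of $d$ but loses a constant factor on $\log n$. Theorem 4 bounds the number of tests in terms of $k$, and shows that hard patterns consist of few progressions when $\log n=o(d)$. Finally, Proposition 1 shows that Theorem 2 fails for items arranged on a circle. Table I compares the bounds.

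| Source | Positive set | Number of tests | Type |
|---|---|---|---|
| Bui et al. [3] | $d$ consecutive | $\lceil\log\lceil n/d\rceil\rceil+d+3$ | Strongly explicit |
| Li et al. [4] | $d$ consecutive, $n\ge2d$ | $\max\{\log(n-d+1),d/2\}$ | Lower bound |
| Gonen et al. [6] | Any pattern | $O((d/k)\log n)$ | Random |
| **Theorem 1** | $d$ consecutive, $n\ge2d$ | $\tau-O(\log\tau)$ | Lower bound |
| **Theorem 2** | Any pattern | $\tau+O(\tau^{5/6}\log\tau)$ | Existence |
| **Theorem 3** | Any pattern | $d/2+O(d^{2/3}\log d+\log n)$ | Strongly explicit |
| **Theorem 4** | Any pattern | $\log n+O(\log\log n+(d/k)\log2k)$ | Existence |

*Table I. Bounds for non-adaptive designs.*

### D. General idea of the designs

Random tests cheaply separate two translates unless they almost coincide. The shifts that almost preserve a pattern turn out to be few and of comparable size. About $d/2$ periodic tests can therefore handle all of them, with each test used both when it turns positive and when it turns negative.

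Periodic tests reveal the position only modulo their period. To make the same tests carry the rest of the information, we partition the items into cells and randomly permute the labels of the tests within each cell. The outcome vector then nearly identifies the position. Some separations are lost at cell boundaries. We use different partitions for different groups of tests, so that the losses are sparse everywhere, and repair them by a greedy coloring.

The division into coarse and fine location and the use of periodic tests come from [2], [3]. Using both switches of a test appears in [4]. Lemma 1 is a standard type of sumset argument [9]. The random partitions follow the random-order clustering of Calinescu, Karloff and Rabani [10]. Our decoder uses moduli with a common factor, as in robust Chinese remaindering [11].

## II. Preliminaries

### A. Notations

For sets of integers, $A\pm B=\{a\pm b:a\in A,\ b\in B\}$. We assume $n\ge4$. All implied constants are absolute.

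We have $\Phi(d/2)=0$. The derivative of $\Phi$ is $-\log(1-d/2t)\ge1$ for $d/2<t<d$, and is $1$ for $t>d$. Hence $\tau$ is well defined, and

$$\Phi(t+a)\ge\Phi(t)+a\quad(a\ge0),\qquad \max\{d/2,\log n\}\le\tau\le d/2+\log n.\tag{1}$$

### B. Problem definition

The items are $1,\dots,n$. A *pattern* is a set $P\subseteq\{0,\dots,n-1\}$ with $0\in P$ and $|P|=d$. Its set of *positions* is $X=\{1,\dots,n-\max P\}$. The positive set is $P+x$ for an unknown $x\in X$.

It is convenient to let a test be any set $A\subseteq\mathbb Z$. It is *positive at* an integer $x$ if $A\cap(P+x)\ne\emptyset$. Restricting $A$ to the items changes no outcome at any position in $X$. A test *separates* $x$ and $y$ if it is positive at exactly one of them. Let $T(P,n)$ be the least number of tests that together separate all pairs in $X$.

Define
$$f(s)=|(P+s)\setminus P|,\qquad S_K=\{s>0:f(s)\le K\}.$$
Then $f(-s)=f(s)$ and $f(s+s')\le f(s)+f(s')$. For $s>0$, the pattern is the disjoint union of exactly $f(s)$ maximal progressions with difference $s$.

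A pair of distinct positions $x,y$ is *far* if $P+x$ and $P+y$ are disjoint. Given $K<d$, the pair is *near* if $|x-y|\in S_K$. All other pairs are *intermediate*.

### C. Standard tools

We use the following facts [12], [13].

1. *Local lemma.* Suppose that finitely many events are determined by independent random variables. Suppose each has probability at most $p$ and shares variables with at most $\Gamma$ of the events, itself included. If $ep\Gamma\le1$, then with positive probability none of them occurs.
2. *Efron–Stein inequality.* Let $R$ be a function of independent variables, and let $R^{(i)}$ be any function of the variables other than the $i$th. Then $\operatorname{Var}R\le\sum_i\mathbb E(R-R^{(i)})^2$.
3. *Entropy estimates.* For integers $0\le w\le h$, and for $a,a'\in[0,1]$ with $|a-a'|\le\delta\le1/2$,

$$\log\binom hw\ge hH(w/h)-\log(h+1),\qquad |H(a)-H(a')|\le H(\delta).\tag{2}$$

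## III. Consecutive positives revisited

**Theorem 1.** *If $P=\{0,\dots,d-1\}$ and $n\ge2d$, then $T(P,n)\ge\tau-O(\log\tau)$.*

*Proof.* Suppose that $t$ tests separate the $\nu=n-d+1>n/2$ positions. A test that is negative at $x-1$ and positive at $x$ contains the item $x+d-1$. It is therefore positive at all of $x,\dots,x+d-1$.

Consequently a test changes its outcome at most twice along the positions $1,\dots,d+1$. Each of these $d$ steps must change some outcome, so $t\ge d/2$, as in [4].

We may assume that $\tau$ is large and that $t\le\tau$. If $n\le\tau^3$, then (1) gives $\tau\le t+3\log\tau$. So let $n>\tau^3$, and put $\delta=(2t+1)/\nu=O(\tau^{-2})$.

Let test $i$ change its outcome $c_i$ times along $X$. Then $\sum_ic_i\ge\nu-1$. Test $i$ has at least $(c_i-2)/2$ positive runs with a negative position on both sides, and each such run has length at least $d$. The fraction $\bar\rho$ of positive outcomes, over all tests and positions, therefore satisfies

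$$\bar\rho\ge\frac{d(\nu-1-2t)}{2t\nu}\ge\frac d{2t}-\delta.$$

The outcome vector at a uniformly random position has entropy $\log\nu$. By subadditivity and concavity of entropy, this is at most $tH(\bar\rho)$. Since $H$ decreases on $[1/2,1]$, (2) gives

$$\log n-1\le tH(\bar\rho)\le\Phi(t)+tH(\delta)=\Phi(t)+O(1).$$

By (1), $\tau-t\le\Phi(\tau)-\Phi(t)=O(1)$. ∎

## IV. Separating pairs of translates

### A. Shifts that almost preserve the pattern

**Lemma 1.** *Let $K$ be a positive integer. If $K\le d/2$, then $|S_K|\le4K$. If $32K^2\le d$ and $S_K\neq\emptyset$, then $\max S_K<8K\min S_K$.*

*Proof.* Since $\sum_{s\in\mathbb Z}(d-f(s))=d^2$, the set $F=\{s\in\mathbb Z:f(s)\le d/2\}$ has at most $2d$ elements.

For the first claim, let $r=\lfloor d/(2K)\rfloor\ge d/(4K)$. By subadditivity of $f$, the $r$-fold sumset of $S_K\cup\{0\}\cup(-S_K)$ lies in $F$. It has at least $2r|S_K|+1$ elements, because $|A+B|\ge|A|+|B|-1$ for nonempty finite sets of integers. Hence $|S_K|\le d/r\le4K$.

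For the second claim, let $u=\min S_K$, $v=\max S_K$ and $r=\lfloor d/(4K)\rfloor\ge8K$. Suppose that $v\ge8Ku$. Then the numbers $au+bv$ with $0\le a<8K$ and $0\le b\le r$ are distinct and lie in $F$. There are $8K(r+1)>2d$ of them, a contradiction. ∎

### B. Intermediate and far pairs

A *Bernoulli test* contains each integer independently with probability $1-2^{-1/d}$. It is negative at $x$ with probability $1/2$, and at both $x$ and $y$ with probability $2^{-1-f(x-y)/d}$. Therefore

$$\Pr[\text{a Bernoulli test does not separate }x\text{ and }y]=2^{-f(x-y)/d}.\tag{3}$$

**Lemma 2.** *Let $L,\lambda\ge1$. Consider a family of pairs in which each position occurs at most $L$ times and each pair $\{x,y\}$ has $f(x-y)\ge\lambda$. Then $\lceil(d/\lambda)\log(6d^2L)\rceil$ tests separate all these pairs.*

*Proof.* Take that many independent Bernoulli tests. By (3), a given pair remains unseparated with probability at most $1/(6d^2L)$. This event depends on at most $2d$ items, and each item lies in at most $d$ translates. The local lemma applies with $\Gamma=2d^2L$. ∎

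A translate meets at most $d^2$ others. Hence the intermediate pairs can be separated with

$$O\big((d/K)\log2d\big)\ \text{ tests.}\tag{4}$$

**Lemma 3.** *Let $t\ge1$ random tests be determined by independent variables. Suppose that for every $x\in X$:*

- *the outcome vector at $x$ takes each value with probability at most $1/n$;*
- *it is determined by a fixed set of variables, which meets the corresponding sets of at most $\Gamma$ positions, $x$ included.*

*Then some realization of these tests, together with $O(\log(2td\Gamma))$ further tests, separates all far pairs.*

*Proof.* Put $j=t+3$. The probability that some $j$ positions with pairwise disjoint variable sets have the same outcome vector is at most
$$2^t\binom{|X|}{j}n^{-j}\le 2^t/j!<1.$$
Fix a realization in which this does not happen. Among any $j\Gamma$ positions, one can greedily choose $j$ with pairwise disjoint variable sets. So each outcome vector occurs at fewer than $j\Gamma$ positions. Apply Lemma 2 to the unseparated far pairs, with $L=j\Gamma$ and $\lambda=d$. ∎

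Applying Lemma 3 to $\lceil\log n\rceil$ Bernoulli tests, with $\Gamma=d^2$, shows that the far pairs can be separated with

$$\log n+O(\log\log n+\log2d)\ \text{ tests.}\tag{5}$$

### C. Near pairs

**Lemma 4.** *Let $K\ge1$ and $t$ be integers with $32K^2\le d$ and $t\ge d/2+9K^2$. Suppose that $S=S_K$ is nonempty, and let $u=\min S$. There are tests $C_j$ $(j\in\mathbb Z_t)$, a map $\phi:\mathbb Z\to\mathbb Z_t$ and a number $\rho$ with the following properties.*

*(a) For every integer $y$ and every $s\in S$, the test $C_{\phi(y)}$ separates $y$ and $y-s$.*

*(b) On a progression with difference $u$ and at most $2t$ terms, $\phi$ takes each value at most twice.*

*(c) $1/2\le\rho\le\max\{1/2,d/2t\}+5K^2/t$.*

*(d) Let $t=mh$ with $m,h$ positive integers. For all integers $x$ and $i$, the number of indices $j\equiv i\pmod m$ for which $C_j$ is positive at $x$ differs from $\rho h$ by at most $K$.*

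*Proof.* Let $M=2ut$. For an integer $\ell\ge8Ku$ to be chosen, put

$$C_j=2uj+\{0,\dots,\ell-1\}+M\mathbb Z,\qquad B_\ell=(\{0,\dots,\ell-1\}-P)\bmod M.$$

Then $C_j$ is positive at $x$ if and only if $(x-2uj)\bmod M\in B_\ell$.

The pattern is a union of at most $K$ progressions with difference $u$. A progression with $a$ terms contributes to $B_\ell$ the image of an interval of length $(a-1)u+\ell$. Thus $|B_\ell|\le du+K\ell$. Unless it is all of $\mathbb Z_M$, the set $B_\ell$ has at most $K$ maximal arcs, each of length at least $\ell$, and at most $K$ gaps. Increasing $\ell$ by one shortens each gap by one.

Let $\ell_0\ge8Ku$ be least such that $|B_{\ell_0}|\ge M/2$. Our assumptions give $M\ge du+18K^2u$ and $t\ge25K^2$, so

$$|B_{\ell_0}|\le\max\{M/2+K,\ du+8K^2u\}\le M-10K^2u.$$

Hence some gap has length at least $10Ku$. Choose $\ell\in[\ell_0,\ell_0+2u)$ so that the length $g$ of this gap becomes an odd multiple of $u$. Then $g>8Ku$.

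Put $\rho=|B_\ell|/M$. The last adjustment adds at most $2Ku$ elements, which gives (c).

For (d), the $h$ residues $x-2uj$ with $j\equiv i\pmod m$ are equally spaced in $\mathbb Z_M$. The number of them in an arc of length $a$ is within one of $ah/M$. Sum over the arcs of $B_\ell$.

Write the chosen gap as $\{\alpha,\dots,\alpha+g-1\}$. Call an integer $z$ a *switch* of $C_j$ if
$$z\equiv\alpha+2uj\quad\text{or}\quad z\equiv\alpha+g+2uj\pmod M.$$
At a switch $z$, the outcome of $C_j$ is constant on $[z-8Ku,z-1]$ and has the opposite value throughout $[z,z+8Ku-1]$. Since $g/u$ is odd, every element of $\alpha+u\mathbb Z$ is a switch of exactly one test.

Given $y$, let $z$ be the largest element of $\alpha+u\mathbb Z$ with $z\le y$, and let $\phi(y)$ be the index of the test with switch $z$. For $s\in S$, Lemma 1 gives $u\le s<8Ku$. Therefore
$$z-8Ku<y-s<z\le y<z+u,$$
which proves (a). Along a progression as in (b), the points $z$ are distinct modulo $M$. Each test has two switches modulo $M$, which proves (b). ∎

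The next lemma repairs a design that separates most near pairs.

**Lemma 5.** *Let $S$ be a finite set of positive integers and let $Y\subseteq X$. If every translate of $P-S$ contains at most $c$ elements of $Y$, then $c+1$ tests separate $y$ from $y-s$ for all $y\in Y$ and $s\in S$.*

*Proof.* Let $p=\max P$. For $y\in Y$, the set $y+P-S$ lies strictly below $y+p$ and contains at most $c$ elements of $Y+p$. We can therefore color $Y+p$ in increasing order with $c+1$ colors, giving $y+p$ a color that does not occur on $y+P-S$.

Use the color classes as tests. The class of $y+p$ is positive at $y$ and negative at every $y-s$. ∎

## V. An asymptotically optimal design

**Theorem 2.** *Every pattern $P$ of size $d$ satisfies*
$$T(P,n)\le\tau+O(\tau^{5/6}\log\tau).$$
*Consequently, for $n\ge2d$, both $\max_{|P|=d}T(P,n)$ and $T(\{0,\dots,d-1\},n)$ equal $\tau+O(\tau^{5/6}\log\tau)$.*

The second assertion follows from the first and Theorem 1.

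The proof of the upper bound uses nothing about $X$ except that it is a set of at most $n$ integers. The bound therefore also holds for a known shape in an array of $n$ items of any dimension. To see this, map the array injectively into $\mathbb Z$ by a linear map with integer coefficients.

### A. Partitions that rarely split a translate

A partition *splits* a set if the set is not contained in one cell.

**Lemma 6.** *Let $g_1,\dots,g_r$ be integers, and let $E=\{\sum_j a_jg_j:a_j\in\mathbb Z,\ |a_j|\le2d\}$. Let $Z\subset\mathbb Z$ be finite and $m\ge1$. There are $m$ partitions of $\mathbb Z$ into cells of size at most $V$ such that each set $z+E$ with $z\in Z$ is split by at most $b$ of them. Here both $b$ and $\log V$ are $O(r\log(2mdr))$.*

*Proof.* Define $E_i$ like $E$, with the coefficient bound $2di$. Then $|E_i|\le(4di+1)^r$. For $I=(20mdr)^2$ we have
$$\Big(1+\frac1{2m}\Big)^I\ge2^{I/(2m)}>(8dI+1)^r\ge|E_{2I}|.$$
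So some $i\le2I-2$ satisfies $|E_{i+2}|\le(1+\frac1{2m})|E_i|$. Put $V=|E_{i+2}|$ and $b=\lceil\log(eV^2)\rceil$.

Give every integer an independent rank, uniform on $[0,1]$. Assign each integer $a$ to the point of least rank in $a+E_{i+1}$. Integers assigned to the same point form a cell, so cells have size at most $V$.

For $a\in z+E$ we have
$$z+E_i\subseteq a+E_{i+1}\subseteq z+E_{i+2}.$$
Thus $z+E$ is not split if the point of least rank in $z+E_{i+2}$ lies in $z+E_i$. It is therefore split with probability at most $1/(2m)$.

Take $m$ independent partitions of this kind. At least $b$ of them split $z+E$ with probability at most $\binom mb(2m)^{-b}\le2^{-b}$. This event depends only on ranks in $z+E_{i+2}$, so the local lemma applies with $\Gamma=V^2$. ∎

### B. Encoding procedure

We may assume that $\tau$ is larger than any fixed constant, since otherwise $n$ and $d$ are bounded. Put
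$$K=\lfloor\tau^{1/6}\rfloor,\qquad \Delta=\tau^{5/6}\log\tau,\qquad S=S_K.$$

First suppose that $d<32K^2$ or $S=\emptyset$. By (5) and (1), the far pairs cost at most $\tau+O(\log\tau)$ tests. Lemma 2 with $L=d^2$ separates all other pairs with $O(\Delta)$ tests, taking $\lambda=1$ in the first case and $\lambda=K$ in the second. This proves the theorem in these cases.

From now on $32K^2\le d$ and $S\ne\emptyset$. Let $u=\min S$ and $h=K^2$. Let $t=mh$ be the least multiple of $h$ with $t\ge\tau+\gamma\Delta$, where $\gamma\ge1$ is an absolute constant fixed below. For $\tau$ large in terms of $\gamma$, we have $d/2+9K^2\le t\le2\tau$. Take $C_j$, $\phi$ and $\rho$ from Lemma 4.

Let $g_1,\dots,g_r$ list the elements of $S$ and the first terms of the maximal progressions of difference $u$ in $P$. By Lemma 1, $r\le5K$. Let $E$ be as in Lemma 6, and put
$$W=P\cup(P-S).$$
Each element of $W$ is a combination of the $g_j$ with coefficients at most $d$ in absolute value. So $W$, $-W$ and $W+W$ are all contained in $E$. Lemma 6 with $Z=X+E$ gives partitions $\Pi_0,\dots,\Pi_{m-1}$ with

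$$b=O(K\log\tau),\qquad\log V=O(K\log\tau).$$

Divide the indices into the groups $J_i=\{j\in\mathbb Z_t:j\equiv i\pmod m\}$, each of size $h$. For each $i$ and each cell $c\in\Pi_i$, choose an independent uniform permutation $\sigma_{i,c}$ of $J_i$. The $t$ main tests are

$$A_j=\bigcup_{c\in\Pi_i}\big(c\cap C_{\sigma_{i,c}(j)}\big),\qquad j\in J_i.$$

We show that, for some choice of the permutations, $O(\Delta)$ further tests complete the design.

### C. Correctness and the number of tests

*Far pairs.* Fix $x\in X$. For at least $m-b$ values of $i$, the set $P+x$ lies in a single cell of $\Pi_i$. For such an $i$, the outcome of group $J_i$ at $x$ is uniformly distributed over the binary vectors of length $h$ and some fixed weight $w_i$.

Put $\rho_0=\max\{1/2,d/2t\}$. By Lemma 4(c) and (d),
$$|w_i/h-\rho_0|\le1/K+5K^2/t\le2/K.$$
So (2) gives $\log\binom h{w_i}\ge hH(\rho_0)-O(K\log K)$.

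Different groups are independent. Hence, for every vector $\mathbf v$,

$$
\begin{aligned}
-\log\Pr[\text{the outcome at }x\text{ is }\mathbf v]
&\ge\Phi(t)-bh-O(mK\log K)\\
&\ge\log n+\gamma\Delta-O(\Delta).
\end{aligned}
$$

The second line uses (1), $bh=O(K^3\log\tau)$ and $mK\le2\tau/K$. Its implied constant does not depend on $\gamma$. We fix $\gamma$ so that the right side is at least $\log n$.

The outcome at $x$ depends only on the permutations of the at most $md$ cells that meet $P+x$. Each cell meets at most $dV$ translates. Lemma 3 therefore applies with $\Gamma=md^2V$. It fixes the permutations and separates all far pairs with $O(K\log\tau)$ further tests.

*Intermediate pairs.* By (4), these cost $O(\Delta)$ further tests.

*Near pairs.* For $y\in X$, let $i(y)$ be the index of the group containing $\phi(y)$. Let $Y$ be the set of $y\in X$ for which $\Pi_{i(y)}$ splits $W+y$.

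If $y\notin Y$, then $W+y$ lies in a cell $c$ of $\Pi_{i(y)}$. This cell contains $P+y$ and every $P+y-s$ with $s\in S$. Whatever the permutations are, one of the main tests agrees with $C_{\phi(y)}$ on $c$. By Lemma 4(a), that test separates $y$ from every $y-s$.

It remains to treat $Y$. Consider a translate $z+P-S$ that meets $Y$. Then $z\in X-W\subseteq Z$. Each $y\in Y$ in this translate has $W+y\subseteq z+E$, so $\Pi_{i(y)}$ splits $z+E$. Hence $\phi$ takes at most $bh$ values on $Y\cap(z+P-S)$.

The set $z+P-S$ is covered by at most $4K^2$ progressions with difference $u$, each with at most $d\le2t$ terms. By Lemma 4(b),
$$|Y\cap(z+P-S)|\le8K^2bh=O(K^5\log\tau)=O(\Delta).$$
Lemma 5 now separates the remaining near pairs with $O(\Delta)$ tests.

Altogether we have used $t+O(\Delta)=\tau+O(\Delta)$ tests. This proves Theorem 2. ∎

## VI. A strongly explicit design with efficient decoding

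**Theorem 3.** *For every pattern $P$ of size $d$, there is a deterministic design that locates it with*
$$d/2+O(d^{2/3}\log d+\log n)$$
*tests. Given $P$ and $n$, any column of the measurement matrix can be computed in time $\mathrm{poly}(d,\log n)$. The position can be recovered from the outcomes in the same time.*

### A. Encoding procedure

**Lemma 7.** *Suppose that the elements of $P$ are distinct modulo $q\ge2$, and let $1\le\lambda\le d$. From $P\bmod q$ one can construct $O((d/\lambda)\log q)$ tests of period $q$, deterministically and in time $\mathrm{poly}(q)$, with the following property. They separate $x$ and $y$ whenever $P+x$ occupies at least $\lambda$ residues that $P+y$ does not.*

*Proof.* Include each residue independently with probability $1/(d+1)$. The resulting test separates a given pair of this kind with probability at least
$$e^{-1}\big(1-e^{-\lambda/(d+1)}\big)=\Omega(\lambda/d).$$
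Decide the residues one at a time, never decreasing the conditional expected number of separated pairs. This gives, in time $\mathrm{poly}(q)$, a test that separates an $\Omega(\lambda/d)$ fraction of the pairs that remain. There are fewer than $q^2$ pairs of residues, so $O((d/\lambda)\log q)$ repetitions suffice. ∎

Let $D=P-P$, and let $D_i$ be its $i$-fold sumset. These sets are symmetric and nested. Let $Q$ be the least prime that divides no nonzero element of $D_4$. At most $d^8\log(4n)$ primes are excluded, so $Q\le\mathrm{poly}(d,\log n)$.

Let $r_1<\dots<r_g$ be the successive primes after $Q$, with $g$ least such that their product is at least $3n$. These primes are also at most $\mathrm{poly}(d,\log n)$. Put $K=\lfloor(d/32)^{1/3}\rfloor$, and note that $S_0=\emptyset$.

The design has three parts.

1. For each $i\le g$, a block of tests from Lemma 7 with $q=Qr_i$ and $\lambda=d$.
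2. The tests of Lemma 7 with $q=Q$ and $\lambda=K+1$.
3. If $S_K\neq\emptyset$, the tests of Lemma 4 with $t=\lceil d/2\rceil+9K^2$.

Part 1 has $O(\sum_i\log r_i)=O(\log n)$ tests, since $d\le n$. Part 2 has $O(d^{2/3}(\log d+\log\log n))$ tests. Treating $\log n\le d$ and $\log n>d$ separately shows that this is $O(d^{2/3}\log d+\log n)$. Part 3 has at most $d/2+O(d^{2/3})$ tests.

The set $S_K\subseteq D$ is found by inspection. In Lemma 4, the set $B_\ell$ is described by the endpoints of at most $K$ arcs, and $\ell_0$ is found by binary search. So any column can be computed in time $\mathrm{poly}(d,\log n)$.

### B. Decoding procedure

**Algorithm 1.** *Input:* the outcome vector. *Output:* the position of the pattern.

1. For each $i\le g$, search $\{0,\dots,Qr_i-1\}$ for an integer $y_i$ at which block $i$ has the observed outcomes.
2. For each $i$, find $\delta_i\in D_2$ with $\delta_i\equiv y_i-y_1\pmod Q$.
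3. By Chinese remaindering, find $w\in(-n,2n]$ with $w\equiv y_i-\delta_i\pmod{r_i}$ for all $i$.
4. Return the element of $X\cap(w-D)$ that is consistent with all outcomes.

### C. Correctness and the decoding complexity

Let $x$ be the true position. Step 1 succeeds because $x\bmod Qr_i$ is a valid choice. Block $i$ does not separate $x$ and $y_i$, so their translates meet modulo $Qr_i$. Thus
$$y_i\equiv x+\varepsilon_i\pmod{Qr_i}\quad\text{for some }\varepsilon_i\in D.$$

The elements of $D_2$ are distinct modulo $Q$, so Step 2 finds $\delta_i=\varepsilon_i-\varepsilon_1$. Step 3 then finds $w=x+\varepsilon_1$, and $x$ is among the candidates in Step 4.

Any other candidate $x'$ has $x-x'\in D_2$. For $p,p'\in P$, the difference $(p+x)-(p'+x')$ lies in $D_3$, so it is divisible by $Q$ only if it is zero. Hence $P+x$ occupies exactly $f(x-x')$ residues modulo $Q$ that $P+x'$ does not. Part 2 separates $x$ and $x'$ if $f(x-x')>K$, and Part 3 separates them otherwise. So Step 4 returns $x$.

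Each search ranges over $\mathrm{poly}(d,\log n)$ values. This proves Theorem 3. ∎

## VII. Patterns that need fewer tests

Recall that $k=\min_{s>0}f(s)$ is the least number of progressions with a common difference that partition $P$.

**Theorem 4.** *Every pattern satisfies*
$$T(P,n)\le\log n+O\!\left(\log\log n+\frac dk\log2k\right).$$

In particular, if $\log n=o(d)$, then a pattern that needs $\Omega(d)$ tests has $k=O(1)$.

*Proof.* Since $\log2d\le2(d/k)\log2k$, the bound (5) covers the far pairs. Put $K=\lfloor d^{1/30}\rfloor$. If $d$ is bounded or $k^2\ge K$, then $\log2d=O(\log2k)$, and Lemma 2 with $\lambda=k$ and $L=d^2$ covers all other pairs.

So assume that $d$ is large and $k^2<K$. By (4), the intermediate pairs cost $O(d/k)$ tests. Only the near pairs remain. Put $S=S_K$, which is nonempty, and $W=P\cup(P-S)$.

A *batch* consists of $\lceil2(d/k)\log2k\rceil\le2d$ independent Bernoulli tests $A_i$. Let $Y$ be the set of $y\in X$ that the batch fails to separate from some $y-s$ with $s\in S$. By Lemma 1, at most $4(j+1)k$ elements of $S$ satisfy $jk\le f(s)<(j+1)k$. So (3) gives
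$$\Pr[y\in Y]\le\sum_{j\ge1}4(j+1)k\,(2k)^{-2j}=O(1/k).$$
Let $R_z=|Y\cap(z+P-S)|$. Since $|P-S|\le d+4K^2\le2d$, we have $\mathbb ER_z\le c_0d/k$ for an absolute constant $c_0$.

Next we bound the variance. The variable $R_z$ depends only on the items in $z+U$, where $U=W+W$. The set $W$ is covered by at most $5K^2$ progressions with difference $\min S$, each with at most $d$ terms. Hence $|U|\le50K^4d$.

A test that separates $y$ and $y-s$ contains an item of the symmetric difference of $P+y$ and $P+y-s$. For a fixed item and a fixed $s\in S$, at most $2K$ values of $y$ have that item in this symmetric difference. Deleting $A_i$ from the batch therefore changes $R_z$ by at most $8K^2|A_i\cap(z+U)|$.

The count $|A_i\cap(z+U)|$ is binomial with mean $O(K^4)$, so its second moment is $O(K^8)$. The Efron–Stein inequality gives $\operatorname{Var}R_z=O(dK^{12})$. By Chebyshev's inequality, for large $d$,
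$$\Pr[R_z>(c_0+1)d/k]=O(K^{13}/d)\le d^{-1/2}.$$

Now take seven independent batches. Call $z$ bad if $R_z>(c_0+1)d/k$ in all seven. Only finitely many $z$ can be bad. Each such event has probability at most $d^{-7/2}$ and shares variables with at most $|U|^2\le d^3$ events. By the local lemma, the batches can be chosen so that no $z$ is bad.

The intersection of the seven sets $Y$ then has $O(d/k)$ elements in every translate of $P-S$. It contains the larger member of every near pair that is still unseparated. Lemma 5 separates these pairs with $O(d/k)$ more tests. ∎

The term $(d/k)\log2k$ cannot be improved by more than its logarithmic factor. Let $k,L\ge2$, and let $G$ be a set of $k$ integers with minimum $0$ whose positive differences are all distinct. Such a set exists with maximum $O(k^2)$. Put
$$P=\{2La+j:a\in G,\ 0\le j<L\},\qquad d=kL.$$
Then $f(s)=ks$ for $1\le s\le L$. A larger shift makes at most one pair of runs overlap, so $f(s)\ge d-L\ge k$. Thus $\min_{s>0}f(s)=k$. The set on which any test is positive is a union of intervals of length $L$. The first step in the proof of Theorem 1 therefore gives $T(P,n)\ge d/(2k)$ whenever $n>\max P+L$, a range that starts at $n=O(d^2)$.

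## VIII. Circularly ordered items

Theorem 2 does not extend to rotations of a pattern on a circle.

**Proposition 1.** *Let $m\ge2$, $n=m(2m-1)$ and $d=m^2-1$. There is a set $P\subset\mathbb Z_n$ of size $d$ whose $n$ rotations are distinct and cannot be separated by fewer than $(2m-1)(m-1)$ tests. This number is $(4-o(1))\tau$ as $m\to\infty$.*

*Proof.* Let $P$ consist of the nonzero elements of $\mathbb Z_n$ whose residue modulo $2m-1$ lies in $\{0,\dots,m-1\}$. The set $P+x$ contains exactly one residue class only in part, and $x$ is the missing element of that class. So the rotations are distinct.

Say that a test *marks* $x$ if it contains the item $x$ and is negative at position $x$. If $x\ne y$ lie in the same residue class, the symmetric difference of $P+x$ and $P+y$ is $\{x,y\}$. A test that separates them must therefore mark one of them. Hence at least $m-1$ positions are marked in each of the $2m-1$ classes.

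For any $x\neq y$, at least one of $x-y$ and $y-x$ lies in $P$. So no test marks two positions, which gives the bound. The last assertion follows from (1). ∎

## IX. Conclusion

For linearly ordered items, the additive cost $O(d+\log n)$ of locating $d$ consecutive positives holds for every known pattern. For $n\ge2d$, the hardest pattern costs $(1+o(1))\tau$ tests, and the interval attains this value.

Several questions remain open. We do not know whether $(1+o(1))\tau$ tests can be achieved in every regime by a strongly explicit design with efficient decoding. We also do not know the true order of the error term in Theorem 2, whether the factor $\log2k$ in Theorem 4 is needed, or the cost of the hardest pattern on a circle.
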